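# RIGIDITY OF THE STOCHASTIC SUBGRADIENT METHOD FOR CONVEX AND QUASI-CONVEX OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which kinds of memoryless noise the stochastic subgradient method tolerates on unconstrained nondifferentiable problems in $\mathbb R^n$, $n\ge3$. Each search direction is a bounded random vector whose law depends only on the current unit quasi-subgradient $g$, and whose mean $m(g)$ satisfies $\langle m(g),g\rangle\ge c>0$. With nonsummable, square summable stepsizes, the method converges for all Lipschitz convex functions with a nonempty bounded solution set if and only if $m(g)$ is a positive multiple of $Ag$ for one fixed matrix $A$. It converges for all continuous quasi-convex functions with a minimizer if and only if, in addition, $A$ is symmetric. Both statements are quantitative: up to factors depending on $n$ and $c$, the largest admissible condition number is the reciprocal of the distance from $m$ to the respective class of maps. As applications, normalizing or clipping a subgradient with additive i.i.d. noise preserves convergence on convex problems exactly when the noise is spherically symmetric, and steepest descent in a norm does so exactly when the norm comes from an inner product.

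*Key words and phrases.* Subgradient method; Quasi-convex optimization; Biased noise; Normalization; Fundamental theorem of projective geometry.

## 1. Introduction

The subgradient method [24] and its stochastic version [6] are basic tools of nondifferentiable optimization. They extend to the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is continuous and quasi-convex, once the subgradient is replaced by a unit normal to the strict sublevel set, called a quasi-subgradient. We write $X^*$ for the solution set, always assumed nonempty, and $f_*$ for the optimal value. Kiwiel [15] analyzed the exact method, Hu, Yang and Sim [9] allowed deterministic noise, and Hu, Yu and Li [10] proposed a stochastic method. See [8, 14] for related work.

The method of [10] uses a random direction that has unit length and is unbiased. These two requirements compete, because normalizing an unbiased vector usually changes the direction of its mean. Clipping, taking signs and computing a non-Euclidean steepest descent direction have the same effect. One therefore needs to know which biases are harmless.

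For smooth functions there is a classical answer. It suffices that the mean direction make a uniformly acute angle with the gradient, as in the pseudogradient theory of Polyak and Tsypkin [20]. The same descent principle underlies the analysis of sign methods [3], of nonlinear preconditioning [17], and of clipping and normalization under centrally symmetric noise [4, 12]. For asymmetric noise, clipping can fail already on smooth problems [16].

For nondifferentiable functions, the results known to us are of two kinds. Nedić and Bertsekas [18] and Hu, Yang and Sim [9] give sufficient conditions in terms of the size of the error. In the other direction there are counterexamples for particular rules, notably for sign descent [13] and for Muon [19]. We know of no necessary and sufficient condition.

We give such a condition for $n\ge3$. Suppose that the direction is bounded, that its law depends only on the unit quasi-subgradient $g$, and that its mean satisfies $\langle m(g),g\rangle\ge c>0$. No continuity of $m$ is assumed. Let $\delta$ be the uniform distance between the direction of $m(g)$ and that of $Ag$, minimized over invertible matrices $A$. Let $\delta_s$ be the same quantity for symmetric positive definite $A$. With nonsummable, square summable stepsizes, we prove the following.

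- For convex functions, the critical condition number is of order $1/\delta$. Below it, the objective values converge to $f_*$ almost surely (Theorem 3.4). Above it, there is a polyhedral function on which they tend to $+\infty$ almost surely, unless an iterate lands exactly on the minimizer (Theorem 3.2). This divergence holds for every bounded nonsummable stepsize rule, adaptive rules included.
- For quasi-convex functions, the critical condition number is of order $1/\delta_s$ (Theorem 3.6). Thus the method solves every problem (1.1) exactly when it is unbiased after a linear change of variables.

So the size of the bias is not what matters. On convex problems a large linear bias is harmless, whereas an arbitrarily small nonlinear bias causes divergence.

The main technical step is geometric. If no linear functional drifts in the wrong direction on a polyhedral function, then $m$ pulls hemispheres back to hemispheres, up to boundary effects. We show that this forces $m$ to be projectively linear, and we prove a stability estimate that is linear in the error. The use of a drifting linear functional is related to the counterexamples in [13] and to the completely-S condition for reflected processes [21]. For norms, the geometric statement is close to Blaschke's characterization of ellipsoids, whose stability was studied in [7]. Our stability proof ends with a functional equation in the manner of Hyers [11], and Theorem 3.4 uses the limiting trajectory technique of [1, 5].

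The results concern rules without memory. They do not cover error feedback [13], or momentum applied before the nonlinearity as in [19]. The constants in the convergence results are explicit and independent of $n$. Those in the negative results come from compactness and may depend on $n$.

Section 2 contains the notation and the geometric results. Section 3 states the method and proves the convergence and divergence theorems. Section 4 applies them to normalization, clipping and non-Euclidean steepest descent.

## 2. Notation and preliminary results

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\mathbb S$ for the unit sphere, and $[z]:=z/\|z\|$ for $z\ne0$. We have $\|[a]-[b]\|\le2\|a-b\|/\|b\|$. Hence, for an invertible matrix $M$, the map $z\mapsto[Mz]$ is Lipschitz on $\mathbb S$ with constant $2\|M\|\|M^{-1}\|$.

We also use the following fact for $a,b\in\mathbb S$ and $r\ge0$:

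$$\text{if }\ \langle a,z\rangle>r\Rightarrow\langle b,z\rangle\ge-r\ \text{ for all $z$ in a dense subset of }\mathbb S,\ \text{ then }\|a-b\|\le2r.\tag{2.1}$$

Indeed, $z=[a-b]$ satisfies $\langle a,z\rangle=-\langle b,z\rangle=\|a-b\|/2$.

**Definition 2.1.** A vector $g\in\mathbb S$ is a *unit quasi-subgradient* of $f$ at $x$ if $\langle g,y-x\rangle\le0$ whenever $f(y)<f(x)$.

If $f$ is convex and $x\notin X^*$, these vectors are the normalized subgradients [23, Corollary 23.7.1]. For a finite convex function $\phi$ and a Lipschitz curve $z$, the chain rule

$$(\phi\circ z)'(t)=\langle p,z'(t)\rangle\quad\text{for every subgradient $p$ of $\phi$ at }z(t)\tag{2.2}$$

holds for almost every $t$, since $\phi(z(\cdot))-\langle p,z(\cdot)\rangle$ is minimal at $t$.

**Definition 2.2.** The function $f$ has *condition number at most* $\kappa\ge1$ if, for some $L>0$,

$$\frac L\kappa\operatorname{dist}(x,X^*)\le f(x)-f_*\le L\operatorname{dist}(x,X^*)\quad\text{for each }x\in\mathbb R^n.$$

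The upper bound is the Hölder condition of order 1 used in [9, 10]. For convex $f$ it implies that $f$ is $L$-Lipschitz.

We describe mean directions by relations rather than maps, because we shall take limits of graphs.

**Definition 2.3.** Let $0<c\le1$. A *$c$-relation* is a set $\Gamma\subseteq\mathbb S\times\mathbb S$ whose first components cover $\mathbb S$, and such that $\langle g,\mu\rangle\ge c$ for all $(g,\mu)\in\Gamma$. We define

$$\delta(\Gamma):=\inf_{A\text{ invertible}}\ \sup_{(g,\mu)\in\Gamma}\|\mu-[Ag]\|,$$

and we define $\delta_s(\Gamma)$ in the same way with $A$ symmetric positive definite. We let $\tau(\Gamma)$ be the smallest $\tau\ge0$ such that, for each $h\in\mathbb S$, there is $w\in\mathbb S$ with

$$\langle w,g\rangle>\tau\ \Rightarrow\ \langle h,\mu\rangle\ge0\quad\text{for all }(g,\mu)\in\Gamma.\tag{2.3}$$

The smallest such $\tau$ exists by compactness of $\mathbb S$. Throughout the paper we put $\alpha:=c^3/128$.

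**Lemma 2.4.** *Let $\Gamma$ be a $c$-relation with $\delta(\Gamma)<c/2$. Then the infimum defining $\delta(\Gamma)$ is attained by a matrix with $\|A\|=1$ and $\langle Az,z\rangle\ge\alpha$ for all $z\in\mathbb S$. The same holds for $\delta_s(\Gamma)$.*

*Proof.* Suppose that $\|A\|=1$ and that the supremum is at most $c/2$. Then $\langle Ag,g\rangle\ge\frac c2\|Ag\|\|g\|$ for all $g$. Fix $z\in\mathbb S$, and put $r=\|Az\|$ and $t=c/8$. Choose $x\in\mathbb S$ with $\|Ax\|=1$ and $\langle Ax,z\rangle\le0$. If $r<t$, then $g=z+tx$ gives

$$\tfrac72t(t-r)\le\langle Ag,g\rangle\le\tfrac98r+t^2.$$

Hence $r\ge t^2$ in every case, and $\langle Az,z\rangle\ge cr/2\ge\alpha$. The infimum is now attained by compactness. □

Given a $c$-relation $\Gamma$, fix a countable subset $\Gamma_0$ whose first components are dense in $\mathbb S$. Call $h$ *generic* if $\langle h,\mu\rangle\ne0$ for all $(g,\mu)\in\Gamma_0$. Almost every $h$ is generic.

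**Lemma 2.5.** *There is an odd map $w$ from the generic points of $\mathbb S$ to $\mathbb S$ such that*

$$\langle w(h),g\rangle>3\tau(\Gamma)\ \Rightarrow\ \langle h,\mu\rangle\ge0\quad\text{for all }(g,\mu)\in\Gamma.\tag{2.4}$$

*Proof.* Let $w^+$ and $w^-$ satisfy (2.3) for $h$ and $-h$, with $\tau=\tau(\Gamma)$. If $\|w^++w^-\|>2\tau$, then $\langle w^\pm,g\rangle>\tau$ for all $g$ near $[w^++w^-]$. This gives $\langle h,\mu\rangle=0$ for a pair in $\Gamma_0$, which is impossible. Hence $\|w^++w^-\|\le2\tau$, and we may take $w(h)=w^+$ and $w(-h)=-w^+$. □

The next result uses the fundamental theorem of projective geometry [2, Section 5.4]: for $n\ge3$, a bijection of the projective space of $\mathbb R^n$ that takes collinear triples to collinear triples is induced by an invertible linear map.

**Proposition 2.6.** *Let $n\ge3$, and let $\Gamma$ be a $c$-relation with $\tau(\Gamma)=0$. Then there is an invertible matrix $A$ such that $\mu=[Ag]$ for all $(g,\mu)\in\Gamma$.*

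*Proof.* Call two subsets $\Gamma,W$ of $\mathbb S\times\mathbb S$ *compatible* if

$$\langle w,g\rangle\langle h,\mu\rangle\ge0\quad\text{for all }(g,\mu)\in\Gamma,\ (h,w)\in W.$$

This condition is symmetric in $\Gamma$ and $W$, and it is preserved when both are replaced by their inverse relations. Let $\Gamma^\circ$ be the largest set compatible with $\Gamma$. It is closed and invariant under $(h,w)\mapsto(-h,-w)$.

*Step 1: $\Gamma^\circ$ is a $c$-relation.* By Lemma 2.5 its first components include all generic points, so by closedness they cover $\mathbb S$. Let $(h,w)\in\Gamma^\circ$. If $(g,\mu)\in\Gamma$ and the angle between $g$ and $h$ is less than $\arcsin c$, then $\langle h,\mu\rangle>0$, and so $\langle w,g\rangle\ge0$. Thus the angle between $w$ and $h$ is at most $\pi/2-\arcsin c$, that is, $\langle h,w\rangle\ge c$. The same angle argument shows that $\Gamma^{\circ\circ}\supseteq\Gamma$ is a $c$-relation.

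In Steps 2 and 3, $\Gamma$ and $W$ are arbitrary compatible $c$-relations.

*Step 2: if $(h_i,w_i)\in W$ for $i=1,2,3$, and $\sum a_ih_i=0$ with $a_1\ne0$ and $h_1$ generic, then $w_1,w_2,w_3$ are linearly dependent.* Otherwise there is $(g,\mu)\in\Gamma_0$ with $a_i\langle w_i,g\rangle>0$ whenever $a_i\ne0$. Then all the numbers $a_i\langle h_i,\mu\rangle$ are nonnegative, and the first is positive. Their sum is zero, a contradiction.

*Step 3: $W$ is single-valued.* Suppose that $(h,w),(h,w')\in W$ with $w\ne w'$. Both vectors have positive inner product with $h$, so they span a plane $\Pi$. Since $n\ge3$, there is a generic $h_1\in\mathbb S$ whose projection onto $\Pi$ has norm less than $c$. It is not parallel to $h$. Take $(h_1,w_1)\in W$; then $w_1\notin\Pi$.

Choose a unit vector $h_2\in\operatorname{span}(h,h_1)$, not parallel to $h$, with $|\langle w_1,h_2\rangle|<c$. Take $(h_2,w_2)\in W$; then $w_2\ne\pm w_1$. By Step 2, both $w$ and $w'$ lie in $\operatorname{span}(w_1,w_2)$. This plane is therefore $\Pi$, contradicting $w_1\notin\Pi$.

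*Step 4.* We return to the given $\Gamma$. By Step 3, the closed relations $\Gamma^\circ$ and $\Gamma^{\circ\circ}$ are graphs of continuous odd maps of $\mathbb S$. These maps move each point by an acute angle. They are thus homotopic to the identity, and hence surjective. Their inverse relations are therefore compatible $c$-relations, and Step 3 shows that the maps are injective.

So $\Gamma^\circ$ is the graph of an odd homeomorphism $w$. Any coplanar triple of pairwise nonparallel unit vectors can be rotated slightly so that its first member is generic. By Step 2 and continuity, $w$ takes coplanar triples to coplanar triples. Hence $w(h)=\pm[Bh]$ for an invertible matrix $B$. The sign is constant by continuity, and we absorb it into $B$.

For $(g,\mu)\in\Gamma$, compatibility now gives $\langle h,B^Tg\rangle\langle h,\mu\rangle\ge0$ for all $h$. By (2.1), $\mu=[B^Tg]$. □

The proposition fails for $n=2$, where the graph of any odd homeomorphism close to the identity has $\tau=0$.

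We next make Proposition 2.6 quantitative. In the rest of this section, the constants in $O(\cdot)$ depend only on $n$.

**Lemma 2.7.** *Let $n\ge3$. Let $u:\mathbb Q^n\to\mathbb R^n$ satisfy $u(tx)=tu(x)$ for $t\in\mathbb Q$, and $\|u(x)\|\le\epsilon\|x\|$. Suppose that*

$$|\langle\nu,u(x+y)-u(x)-u(y)\rangle|\le\eta\|\nu\|(\|x\|+\|y\|)\tag{2.5}$$

*whenever $|\langle x,y\rangle|\le\frac12\|x\|\|y\|$ and $\nu\perp x,y$. Then there is a matrix $B$ with $\|B\|=O(\epsilon)$ such that $\operatorname{dist}(u(x)-Bx,\mathbb Rx)=O(\eta\|x\|)$ for all $x\in\mathbb Q^n$.*

*Proof.* Subtracting a linear map from $u$ preserves (2.5). All points below are rational points of $[-1,1]^n$.

First subtract the linear map that agrees with $u$ at the basis vectors $e_i$. Adding the coordinates of $x$ one at a time, and using (2.5) with $\nu=e_j$, we obtain

$$u_j(x)=O(\eta)\quad\text{if }x_j=0.\tag{2.6}$$

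Next subtract a diagonal map so that $u(1,\dots,1)=0$. This preserves (2.6). Both subtracted maps have norm $O(\epsilon)$, and $B$ will be their sum.

For $i\ne j$, put $\varphi_{ij}(s):=\langle e_j-se_i,u(e_i+se_j)\rangle$. If $x_i=1$, split $x$ into $e_i+x_je_j$ and the remainder, and take $\nu=e_j-x_je_i$. By (2.5) and (2.6),

$$u_j(x)-x_ju_i(x)=\varphi_{ij}(x_j)+O(\eta).\tag{2.7}$$

In particular $\varphi_{ij}(1)=O(\eta)$. Also $\varphi_{ij}(0)=O(\eta)$ by (2.6).

Let $l$ be a third index, and let $s,t,s+t\in[-1,1]$. Apply (2.5) to

$$x=e_i+se_j,\qquad y=t(e_j+e_l),\qquad\nu=e_j-e_l-se_i.$$

By (2.7), $\langle\nu,u(x+y)\rangle=\varphi_{ij}(s+t)-\varphi_{il}(t)+O(\eta)$. Using (2.6) for the other two terms gives

$$\varphi_{ij}(s+t)-\varphi_{ij}(s)=\varphi_{il}(t)+u_j(y)-u_l(y)+O(\eta).$$

Apart from the error term, the right side does not depend on $s$. Hence

$$\varphi_{ij}(s+t)-2\varphi_{ij}(s)+\varphi_{ij}(s-t)=O(\eta)\quad\text{whenever }s\pm t\in[-1,1].$$

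Taking $s=0$ and $t=1$ gives $\varphi_{ij}(-1)=O(\eta)$. Taking $t=1-|s|$ then gives $2|\varphi_{ij}(s)|\le\sup|\varphi_{ij}|+O(\eta)$. The supremum is finite, so it is $O(\eta)$.

By (2.7), $u(x)=u_i(x)x+O(\eta)$ whenever $x_i=1$. Homogeneity completes the proof. □

**Proposition 2.8.** *Let $n\ge3$. There is $C=C(n,c)$ such that $\delta(\Gamma)\le C\tau(\Gamma)$ for every $c$-relation $\Gamma$.*

*Proof. Step 1: a local estimate.* Suppose that $\|\mu-g\|\le\epsilon$ on $\Gamma$, where $\epsilon$ is small in terms of $n$. Taking $w=h$ in (2.3) shows that $\tau:=\tau(\Gamma)\le\epsilon$. Put $\eta:=\tau+\epsilon^2$. We claim that there is a matrix $B$ with $\|B\|=O(\epsilon)$ and

$$\|\mu-[(I+B)^Tg]\|=O(\eta)\quad\text{on }\Gamma.\tag{2.8}$$

Choose orthonormal coordinates in which all nonzero rational vectors are generic; almost every rotation has this property. Take $w$ from Lemma 2.5, and write $w(x):=w([x])$. By (2.4) and (2.1), $\|w(x)-[x]\|\le6\epsilon$. Define $u(x):=\|x\|w(x)-x$ and $u(0):=0$.

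Let $x,y$ be nonzero rational vectors with $|\langle[x],[y]\rangle|\le1/2$, and let $z=x+y$. The convex hull of $w(x),w(y),-w(z)$ lies within distance $3\tau$ of the origin. Otherwise some $(g,\mu)\in\Gamma_0$ would have $g$ with inner product greater than $3\tau$ with all three vectors. Then $\langle x,\mu\rangle$, $\langle y,\mu\rangle$ and $\langle-z,\mu\rangle$ would all be positive, although they sum to zero.

Thus there are $a_1,a_2,a_3\ge0$ with sum 1 such that

$$\|a_1w(x)+a_2w(y)-a_3w(z)\|\le3\tau.\tag{2.9}$$

It follows that $a_1[x]+a_2[y]-a_3[z]=O(\epsilon)$. Comparing the coefficients of $[x]$ and $[y]$, and using $\sum a_i=1$, we find

$$(a_1,a_2,a_3)=\frac{(\|x\|,\|y\|,\|z\|)}{\|x\|+\|y\|+\|z\|}+O(\epsilon).$$

A unit vector $\nu\perp x,y$ has inner product $O(\epsilon)$ with each of $w(x),w(y),w(z)$. So (2.9) implies (2.5) with constant $O(\eta)$.

By Lemma 2.7, each unit vector $h$ of rational direction satisfies

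$$w(h)=(1+\rho)h+Bh+O(\eta)=(1+\rho)(I+B)h+O(\eta),$$

with a scalar $\rho=\rho(h)=O(\epsilon)$. By (2.4), for $(g,\mu)\in\Gamma$ we have $\langle h,\mu\rangle\ge0$ whenever $\langle h,[(I+B)^Tg]\rangle$ exceeds a suitable constant multiple of $\eta$. Now (2.1) gives (2.8).

*Step 2: compactness.* If the proposition is false, there are $c$-relations $\Gamma_j$ with $\delta_j:=\delta(\Gamma_j)>j\tau_j$, where $\tau_j:=\tau(\Gamma_j)$. Then $\tau_j\to0$. Along a subsequence, the closures of $\Gamma_j$ converge in the Hausdorff metric to a $c$-relation $\Gamma$. For fixed $h$, a cluster point of the vectors $w_j$ given by (2.3) satisfies (2.3) for $\Gamma$ with $\tau=0$. By Proposition 2.6, $\Gamma$ is the graph of a continuous map $g\mapsto[Ag]$. Hence $\delta_j\to0$.

For large $j$, let $A_j$ be given by Lemma 2.4, and consider

$$\Gamma_j':=\{(g,[A_j^{-1}\mu]):(g,\mu)\in\Gamma_j\}.$$

Since $h$ ranges over all directions in (2.3), we have $\tau(\Gamma_j')=\tau_j$. Step 1 applies to $\Gamma'_j$ with $\epsilon=2\delta_j/\alpha$. The matrix $A_j(I+B)^T$ then shows that $\delta_j\le C'(\tau_j+\delta_j^2)$, where $C'=C'(n,c)$. Dividing by $\delta_j>0$ gives $1\le C'(1/j+\delta_j)$, which is false for large $j$. □

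Finally, we recall the Robbins–Siegmund theorem [22].

**Lemma 2.9.** *Let $Y_k,Z_k\ge0$ be adapted to a filtration $\{\mathcal F_k\}$. Suppose that $\mathbf E\{Y_{k+1}\mid\mathcal F_k\}\le Y_k-Z_k+r_k$, where the numbers $r_k\ge0$ are summable. Then, almost surely, $\{Y_k\}$ converges and $\sum Z_k<\infty$.*

## 3. Stochastic subgradient method and convergence analysis

A *noise model* assigns to each $g\in\mathbb S$, in a Borel way, a probability law $Q_g$ on the closed unit ball. Its mean is denoted by $m(g)$. Deterministic rules are included. Throughout this section we assume that

$$\langle m(g),g\rangle\ge c>0\quad\text{for each }g\in\mathbb S.\tag{3.1}$$

The graph of $g\mapsto[m(g)]$ is then a $c$-relation, and we denote its parameters by $\delta$, $\delta_s$ and $\tau$.

**Algorithm 3.1.** Select $x_0\in\mathbb R^n$. If $x_k\in X^*$, stop, and regard the sequence as constant from then on. Otherwise choose a unit quasi-subgradient $g_k$ at $x_k$ and a stepsize $v_k>0$, draw $d_k$ with conditional law $Q_{g_k}$, and set

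$$x_{k+1}=x_k-v_kd_k.$$

The choices may depend measurably on the past. We let $\mathcal F_k$ denote the information available just before $d_k$ is drawn. Two stepsize rules are considered.

(a) *Bounded nonsummable rule:* $v_k$ is $\mathcal F_k$-measurable, $v_k\le\bar v$ for a constant $\bar v$, and $\sum v_k=\infty$ on every infinite run.

(b) *Square summable rule:* $\{v_k\}$ is deterministic, $\sum v_k=\infty$ and $\sum v_k^2<\infty$.

Rule (a) includes rule (b), as well as constant and diminishing stepsizes.

We begin with divergence. A *trap* is a function $f(x)=\max_{i\le N}\langle p_i,x\rangle$, positive for $x\ne0$, together with $h\in\mathbb S$ and $a>0$, such that the mean of the direction produced from each $p_i$ has inner product at most $-a$ with $h$. On a trap, the method is understood to use any one of the vectors $p_i$ that attain the maximum.

**Lemma 3.1.** *On a trap, under rule (a) and from any initial point, almost surely either some iterate equals the minimizer $0$ or $f(x_k)\to+\infty$. The first alternative has probability at most $\exp(-a\langle h,x_0\rangle/\bar v)$. It has probability zero if the laws of the directions have no atoms.*

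*Proof.* Put $Y_k=-\langle h,d_k\rangle$ and $\theta=a/\bar v$. Then $|Y_k|\le1$ and $\mathbf E\{Y_k\mid\mathcal F_k\}\ge a$. Hoeffding's lemma gives

$$\mathbf E\{e^{-\theta v_k(Y_k-a/2)}\mid\mathcal F_k\}\le e^{-\theta v_ka/2+\theta^2v_k^2/2}\le1.$$

We apply the maximal inequality for nonnegative supermartingales. For each $r>0$, with probability at least $1-e^{-\theta r}$,

$$\langle h,x_k\rangle\ge\langle h,x_0\rangle-r+\frac a2\sum_{j<k}v_j$$

for all $k$ up to termination. Since $f(x)$ is bounded below by a positive multiple of $\|x\|$, letting $r\to\infty$ proves the first claim. The second is trivial if $\langle h,x_0\rangle\le0$, and otherwise follows by taking $r=\langle h,x_0\rangle$. The third holds because $x_{k+1}=0$ requires $d_k=x_k/v_k$. □

**Theorem 3.2.** *Let $n\ge3$ and $\delta>0$. Then there is a trap with condition number at most $C/\delta$, where $C=C(n,c)$.*

*Proof.* By Proposition 2.8, $\tau\ge\delta/C>0$. Since (2.3) fails with $\tau/2$ in place of $\tau$, there is $h\in\mathbb S$ such that each $w\in\mathbb S$ admits $g\in\mathbb S$ with $\langle w,g\rangle>\tau/2$ and $\langle h,m(g)\rangle<0$. By compactness, finitely many such vectors $p_1,\dots,p_N$ serve all $w$. The function $f(x)=\max_i\langle p_i,x\rangle$ satisfies $\frac\tau2\|x\|\le f(x)\le\|x\|$. It is a trap with $a=\min_i|\langle h,m(p_i)\rangle|$. □

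**Remark 3.3.** The trap does not depend on the stepsizes or the initial point. For predetermined stepsizes and almost every $x_0$, the maximizing piece is almost surely unique at every iterate, so the tie-breaking convention is immaterial. To see this, draw in advance one direction for each step and each piece, and apply Fubini's theorem.

For a deterministic rule, every point of $x_0-\operatorname{cone}\{d_0,d_1,\dots\}$ satisfies $\langle h,x\rangle\ge\langle h,x_0\rangle$. Thus averaging the iterates, or applying momentum to the directions $d_k$, does not remove the obstruction.

We turn to convergence. If $\delta<c/2$ and $A$ is given by Lemma 2.4, then

$$m(g)=\lambda(g)\big(Ag+b(g)\big),\qquad c\le\lambda(g):=\frac{\|m(g)\|}{\|Ag\|}\le\frac1\alpha,\qquad\|b(g)\|\le\delta.\tag{3.2}$$

The matrix $A$ need not be symmetric, so the usual basic inequality for the distance to $X^*$ is not available.

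**Theorem 3.4.** *Let $f$ be convex and $L$-Lipschitz, and use rule (b). Let $\beta>f_*$ satisfy*

$$s:=\inf_{f(x)\ge\beta}\frac{f(x)-f_*}{L\operatorname{dist}(x,X^*)}>\frac{4\delta}\alpha.$$

*Then $\limsup_k f(x_k)\le\beta$ almost surely. In particular, $f(x_k)\to f_*$ almost surely in each of the following cases:*

(i) *$f$ has condition number at most $\kappa$, and $\kappa\delta<\alpha/4$;*

(ii) *$\delta=0$ and $X^*$ is bounded.*

*Proof.* We may assume that $f$ is not constant. Then $s\le1$, so (3.2) applies. Let $P$ be the projection onto $X^*$, and put $u(x)=[x-Px]$. If $f(x)\ge\beta$, every subgradient $p$ at $x$ satisfies $\langle p,u(x)\rangle\ge sL$. Hence

$$sL\le\|p\|\le L,\qquad\langle[p],u(x)\rangle\ge s.\tag{3.3}$$

The map $u$ is uniformly continuous on $\{f\ge\beta\}$. Fix $\epsilon>0$. Choose $T>0$ so that $2LT/c\le\epsilon$, and so that $u$ changes by at most $s/2$ between points of this set at distance at most $2T/c$.

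The martingale $\sum v_k(d_k-m(g_k))$ is bounded in mean square, so it converges almost surely. Fix an infinite run on which it converges, and put $t_k=v_k\lambda(g_k)$. For each $k$, let $k'$ be the first index with $\sum_{k\le j<k'}t_j\ge T$. For large $k$, the points $x_k,\dots,x_{k'}$ lie within $2T/c$ of $x_k$, and their values differ from $f(x_k)$ by at most $\epsilon$.

We claim that there is $\gamma>0$ such that, for all large $k$,

$$f(x_k)\ge\beta+\epsilon\ \Rightarrow\ f(x_{k'})\le f(x_k)-\gamma.\tag{3.4}$$

Suppose not. Then, along some sequence of indices $k\to\infty$, we have $f(x_k)\ge\beta+\epsilon$ and $\liminf(f(x_{k'})-f(x_k))\ge0$. Write $g_j=[p_j]$ with $p_j$ a subgradient at $x_j$. For each such $k$, define step functions $z^k,q^k,b^k,\rho^k$ on $[0,T]$. On consecutive intervals of lengths $t_k,t_{k+1},\dots$, they take the respective values

$$x_j-x_k,\qquad g_j,\qquad b(g_j),\qquad1/\|p_j\|.$$

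Since the martingale converges and $t_j\to0$, we have, uniformly on $[0,T]$,

$$z^k(t)=-\int_0^t(Aq^k+b^k)+o(1).$$

Pass to a subsequence along which the following limits exist:

- $\phi_k:=f(x_k+\cdot)-f(x_k)$ converges locally uniformly to a convex function $\phi$;
- $u(x_k)$ converges to a unit vector $\bar u$;
- $(q^k,b^k,\rho^k)$ converges weakly in $L^2[0,T]$ to $(q,b,\rho)$.

Then $z^k$ converges uniformly to a Lipschitz curve $z$ with $z(0)=0$ and $z'=-(Aq+b)$. By (3.2) and (3.3), almost everywhere,

$$\langle q,\bar u\rangle\ge s/2,\qquad\|b\|\le\delta,\qquad1/L\le\rho\le1/(sL).$$

For each fixed $y$, the subgradient inequality

$$\rho^k\,\big(\phi_k(y)-\phi_k(z^k)\big)\ge\langle q^k,y-z^k\rangle$$

passes to the weak limit. Using a countable dense set of points $y$, we see that $q/\rho$ is a subgradient of $\phi$ at $z$ almost everywhere. Since $\delta<\alpha s/4\le\alpha\|q\|/2$, the chain rule (2.2) yields

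$$(\phi\circ z)'=-\frac{\langle q,Aq+b\rangle}\rho\le-\frac{\alpha\|q\|^2}{2\rho}\le-\frac{\alpha s^3L}8.$$

Thus $f(x_{k'})-f(x_k)\to\phi(z(T))<0$ along the subsequence. This contradiction proves (3.4).

Now follow the indices $k,k',k'',\dots$ from a large $k$. By (3.4), their values eventually fall below $\beta+\epsilon$, and afterwards stay below $\beta+2\epsilon$. Hence $\limsup f(x_k)\le\beta+3\epsilon$. As $\epsilon$ is arbitrary, the main assertion follows.

In case (i), take $L$ from Definition 2.2; then $s\ge1/\kappa$ for each $\beta>f_*$. In case (ii), the number $D_\beta:=\max\{\operatorname{dist}(x,X^*):f(x)\le\beta\}$ is finite, and convexity gives $s\ge(\beta-f_*)/(LD_\beta)>0$. In both cases let $\beta\downarrow f_*$. □

For quasi-convex functions we first record the unbiased case. The argument is the standard one, as in [6, 10], with the length of the mean kept explicit.

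**Lemma 3.5.** *Let $f$ be continuous and quasi-convex, and use rule (b). Suppose that $x_{k+1}=x_k-v_kd_k$ until $X^*$ is reached. Suppose also that the $d_k$ are uniformly bounded and $\mathbf E\{d_k\mid\mathcal F_k\}=\lambda_kg_k$, where $\lambda_k\ge0$ and $g_k$ is a unit quasi-subgradient at $x_k$. Then, almost surely, $\{x_k\}$ is bounded, and either it converges to a point of $X^*$, or both $\liminf f(x_k)>f_*$ and $\liminf\lambda_k=0$.*

*Proof.* For $x^*\in X^*$ we have $\langle g_k,x_k-x^*\rangle\ge0$, and for a constant $M$,

$$\mathbf E\{\|x_{k+1}-x^*\|^2\mid\mathcal F_k\}\le\|x_k-x^*\|^2-2v_k\lambda_k\langle g_k,x_k-x^*\rangle+Mv_k^2.$$

Apply Lemma 2.9 for all $x^*$ in a countable dense subset of $X^*$. Almost surely, $\sum v_k\lambda_k\langle g_k,x_k-x^*\rangle<\infty$ for these points, and $\|x_k-x^*\|$ converges for every $x^*\in X^*$.

If $\liminf f(x_k)=f_*$, some cluster point lies in $X^*$, and the whole sequence converges to it. Otherwise a fixed ball about $x^*$ lies in $\{f<f(x_k)\}$ for all large $k$. Then $\langle g_k,x_k-x^*\rangle$ is bounded away from zero, and so $\liminf\lambda_k=0$. □

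**Theorem 3.6.** *Use rule (b).*

(i) *Let $f$ be continuous and quasi-convex. If $\delta_s=0$, then $\{x_k\}$ converges to a point of $X^*$ almost surely. If $f$ has condition number at most $\kappa$ and $\kappa\delta_s<\alpha$, then $f(x_k)\to f_*$ almost surely.*

(ii) *Let $n\ge3$ and $\delta_s>0$. Given the stepsizes and $\epsilon>0$, there are a continuous quasi-convex function with condition number at most $C(n,c)/\delta_s$, an initial point and a choice of quasi-subgradients such that $\liminf f(x_k)>f_*$ with probability at least $1-\epsilon$.*

*Proof.* (i) By Lemma 2.4, (3.2) holds with a symmetric $A$ and with $\delta_s$ in place of $\delta$. If $\delta_s=0$, use the variable $z=A^{-1/2}x$. The unit quasi-subgradient becomes $[A^{1/2}g]$, and the mean direction becomes $\lambda(g)A^{1/2}g$. Lemma 3.5 then gives the first claim.

For the second, let $V(x)=\min_{y\in X^*}\langle A^{-1}(x-y),x-y\rangle$, and let $x^*$ attain the minimum for $x_k$. Put $D_k=\operatorname{dist}(x_k,X^*)$. Then $D_k^2\le V(x_k)\le D_k^2/\alpha$ and $\|A^{-1}(x_k-x^*)\|\le D_k/\alpha$. The open ball of radius $D_k/\kappa$ about $x^*$ lies in $\{f<f(x_k)\}$, so $\langle g_k,x_k-x^*\rangle\ge D_k/\kappa$. Hence

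$$\mathbf E\{V(x_{k+1})\mid\mathcal F_k\}\le V(x_k)-2cv_k\Big(\frac1\kappa-\frac{\delta_s}\alpha\Big)D_k+\frac{v_k^2}\alpha.$$

By Lemma 2.9, almost surely $V(x_k)$ converges and $\liminf D_k=0$. So $D_k\to0$ and $f(x_k)\to f_*$.

(ii) If $\delta>\alpha^4\delta_s/128$, use Theorem 3.2 and Lemma 3.1 with $\langle h,x_0\rangle$ large. Assume from now on that $\delta\le\alpha^4\delta_s/128$. We shall keep the iterates near a circle on which $f$ is flat.

Take $A$ as in (3.2), and set

$$H=\tfrac12(A+A^T),\qquad\Omega=H^{-1/2}(A-H)H^{-1/2},\qquad\omega=\|\Omega\|.$$

Then $\alpha I\preceq H\preceq I$ and $\|A-H\|\le\omega\le1/\alpha$. Comparing $[Ag]$ with $[Hg]$ gives $\delta_s\le\delta+2\omega/\alpha$, so $\omega\ge\alpha\delta_s/4$. Consequently

$$\theta:=\frac\omega{8(1+\omega^2)}\quad\text{satisfies}\quad\frac{\alpha^3\delta_s}{64}\le\theta\le\frac1{16}\quad\text{and}\quad\frac\delta\alpha\le\frac\theta2.$$

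We work in the variable $z=H^{-1/2}x$. The directions then have squared norm at most $1/\alpha$. A unit quasi-subgradient $\tilde g=[H^{1/2}g]$ produces a mean direction that is a positive multiple of

$$(I+\Omega)\tilde g+\tilde b,\qquad\|\tilde b\|\le\delta/\alpha\le\theta/2.$$

The skew-symmetric matrix $\Omega$ has an invariant plane on which $\Omega=\omega J$, where $J$ is a rotation by a right angle. Let $Z$ be the circle of radius $R$ about the origin in this plane, and define

$$f=\max\{\min\{\|z\|,\theta R\},\ \theta\|z\|/2\}.$$

As a function of $x$, it is continuous and quasi-convex, with condition number at most $2/(\theta\sqrt\alpha)$. On the tube $\operatorname{dist}(z,Z)\le\theta R$ it equals $\theta R$, and its strict sublevel set there is $\{\|z\|<\theta R\}$.

For $z$ in the tube, let $\pi$ be the nearest point of $Z$. Put $e=[z-\pi]$, or $e=0$ if $z=\pi$, and define

$$y=(I+\Omega)^{-1}(J\pi/R+\theta e).$$

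We have $\|(I+\Omega)^{-1}\|\le1$ and $\langle(I+\Omega)^{-1}J\pi,\pi\rangle=8\theta R^2$. Hence $\|y\|\le2$ and $\langle y,z\rangle\ge(8-1-2)\theta R$. So $\tilde g=[y]$ satisfies $\langle\tilde g,z\rangle\ge\theta R$ and is a quasi-subgradient. We choose it whenever the iterate is in the tube.

Since $z-\pi\perp J\pi$, this choice gives

$$\langle(I+\Omega)\tilde g+\tilde b,\ z-\pi\rangle\ge\big(\theta/\|y\|-\theta/2\big)\|z-\pi\|\ge0.$$

Therefore, inside the tube,

$$\mathbf E\{\operatorname{dist}^2(z_{k+1},Z)\mid\mathcal F_k\}\le\mathbf E\{\|z_{k+1}-\pi\|^2\mid\mathcal F_k\}\le\operatorname{dist}^2(z_k,Z)+v_k^2/\alpha.$$

Start on $Z$, and stop the process at its first exit from the tube. The probability of an exit is at most $\sum v_k^2/(\alpha\theta^2R^2)$, which is less than $\epsilon$ for large $R$. Without an exit, $f(x_k)=\theta R>f_*$ for all $k$. □

Say that a noise model is *convergent* on a class of functions if $f(x_k)\to f_*$ almost surely for each function in the class, each initial point, each choice of quasi-subgradients and each stepsize sequence obeying rule (b). Lemmas 2.4 and 3.1 and Theorems 3.2, 3.4 and 3.6 give the following classification.

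**Corollary 3.7.** *Let $n\ge3$, and consider a noise model satisfying (3.1).*

(i) *It is convergent on Lipschitz convex functions with a nonempty bounded solution set if and only if there is an invertible matrix $A$ with $[m(g)]=[Ag]$ for all $g\in\mathbb S$.*

(ii) *It is convergent on continuous quasi-convex functions with a minimizer if and only if this holds with $A$ symmetric positive definite.*

**Remark 3.8.** If constraints are handled by Euclidean projection, as in [10], then even $[m(g)]=g$ is necessary. Otherwise put $h=[g-[m(g)]]$, and minimize $\langle g,x\rangle$ over the ray spanned by $h$. The solution is $0$, but $\langle h,m(g)\rangle<0$, so the proof of Lemma 3.1 applies.

Some lower bound on the length of the mean is also needed, although [10, Definition 2.2] imposes none. With mean zero and rule (b), the unconstrained iterates form a martingale that is bounded in mean square. For this reason we have not used [10, Lemma 2.4], whose proof applies the unbiasedness inequality to a point that depends on the sample.

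## 4. Application

We first consider the most direct way of producing a bounded noisy direction. Fix $\gamma\ge0$, and let $F(z)=z/\max\{\|z\|,\gamma\}$, with $F(0)=0$. This is normalization when $\gamma=0$ and rescaled clipping when $\gamma>0$. For a convex function $f$, consider

$$x_{k+1}=x_k-v_kF(p_k+\xi_k),\tag{4.1}$$

where $p_k$ is a subgradient at $x_k$ and the $\xi_k$ are independent copies of a random vector $\xi$. No moment condition is imposed. We call $\xi$ *spherically symmetric* if its law is invariant under all orthogonal maps.

**Theorem 4.1.** *Let $n\ge3$. If $\xi$ is spherically symmetric, then under rule (b) the iterates (4.1) converge almost surely to a minimizer, for every finite convex function that has one. If $\xi$ is not spherically symmetric, then (4.1) has a trap.*

*Proof.* Put $m(p)=\mathbf EF(p+\xi)$. The vector $F(z)$ is a subgradient of the radial, convex, 1-Lipschitz function

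$$G(z)=\int_0^{\|z\|}\frac t{\max\{t,\gamma\}}\,dt.$$

Hence $m(p)$ is a subgradient of the finite convex function $\Psi(p)=\mathbf E\{G(p+\xi)-G(\xi)\}$.

Suppose that $\xi$ is spherically symmetric. Then $m(p)=\psi(\|p\|)[p]$ with $\psi$ nondecreasing. For $p\ne0$,

$$2\langle m(p),p\rangle=\mathbf E\langle F(\xi+p)-F(\xi-p),p\rangle.$$

The integrand is nonnegative. It vanishes only if $\xi+p$ and $\xi-p$ lie on one open ray from the origin, which forces $\xi$ to be a nonzero multiple of $p$. This event has probability zero, so $\psi>0$ on $(0,\infty)$.

Apply Lemma 3.5 with $\lambda_k=\psi(\|p_k\|)$. Its second alternative cannot occur, because $\|p_k\|\ge(f(x_k)-f_*)/\|x_k-x^*\|$ for $x^*\in X^*$, and the iterates are bounded.

Conversely, suppose that there is no trap. By the compactness argument in Theorem 3.2, for each $h\in\mathbb S$ the set

$$N_h:=\{p\ne0:\langle h,m(p)\rangle<0\}$$

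lies in a closed halfspace whose boundary contains the origin. As $R\to\infty$, $m(Rg)\to g$ uniformly on $\mathbb S$. So, for a fixed large $R$, the graph of $g\mapsto[m(Rg)]$ is a $\frac12$-relation with $\tau=0$. Proposition 2.6 gives $[m(Rg)]=[Ag]$ for an invertible $A$.

For each $p\ne0$, the vector $m(p)$ is a nonnegative multiple of $Ap$. Otherwise choose $h$ with $\langle h,m(p)\rangle<0<\langle h,Ap\rangle$. Then $N_h$ contains all points $Rg$ with $\langle A^Th,g\rangle<0$, and it also contains $p$. No halfspace of the above kind contains all these points.

Letting $\|p\|\to\infty$ along rays shows that $Ag$ is parallel to $g$ for every $g$. So $m(p)$ is parallel to $p$. By (2.2), $\Psi$ is constant on each sphere about the origin.

It remains to recover the law $\nu_0$ of $-\xi$. In the sense of distributions, $\Delta\Psi=K*\nu_0$, where $K=\operatorname{div}F$. The radial function $K$ equals $(n-1)/\|z\|$ plus a compactly supported integrable function. Its Fourier transform $\widehat K(\zeta)$ is thus a nonzero multiple of $\|\zeta\|^{1-n}$ plus an entire function. It is real analytic on $\mathbb R^n\setminus\{0\}$ and not identically zero, so it is nonzero on a dense set.

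Let $\nu$ be the difference between $\nu_0$ and any orthogonal image of $\nu_0$. Since $\Psi$ is radial, $K*\nu=0$. If $\widehat\chi$ is smooth with compact support in $\mathbb R^n\setminus\{0\}$, then $K*\chi$ is a Schwartz function, and $(K*\chi)*\nu=0$ by Fubini's theorem. Hence $\widehat K\widehat\chi\widehat\nu=0$. So the continuous function $\widehat\nu$ vanishes on a dense set, and $\nu=0$. □

Thus central symmetry of the noise, the hypothesis used for smooth problems in [4, 12], is not enough for nondifferentiable ones.

The experiments in [10] use standard normal noise. The next result treats Gaussian noise added to a *unit* quasi-subgradient.

**Theorem 4.2.** *Let $n\ge3$, and let $Q_g$ be the law of $[g+\epsilon\xi]$, where $\epsilon>0$ and $\xi$ is centered Gaussian with positive definite covariance $\Sigma$. Then (3.1) holds for some $c>0$, and:*

(i) *if $\Sigma$ is a multiple of $I$, the model is convergent on all continuous quasi-convex functions with a minimizer;*

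(ii) *otherwise it has a trap, for every $\epsilon>0$;*

(iii) *there is $c'=c'(\Sigma)>0$ such that, for all small $\epsilon$, it is convergent on continuous quasi-convex functions with condition number at most $c'\epsilon^{-4}$.*

*Proof.* Choose coordinates with $\epsilon^2\Sigma=\operatorname{diag}(s_1,\dots,s_n)$. The identity $\|z\|^{-1}=\int_0^\infty(\pi t)^{-1/2}e^{-t\|z\|^2}dt$ and Gaussian integration give $m_i(g)=g_ia_i(g)$, where

$$a_i(g)=\int_0^\infty\frac1{1+2ts_i}\exp\Big(-\sum_j\frac{tg_j^2}{1+2ts_j}\Big)\prod_j(1+2ts_j)^{-1/2}\frac{dt}{\sqrt{\pi t}}.$$

These functions are positive and continuous, which proves (3.1). If all $s_i$ are equal, then $\delta_s=0$, and (i) follows from Theorem 3.6.

For (ii), suppose that $s_1<s_2$ and $[m(g)]=[Ag]$ for all $g$. Taking $g=e_i$ shows that $A$ is diagonal. Hence $a_1/a_2$ is constant where $g_1g_2\ne0$, and by continuity on all of $\mathbb S$.

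Let $P_g$ be the probability measure in $t$ whose density is proportional to the integrand of $a_2(g)$. Then $a_1(g)/a_2(g)$ is the $P_g$-mean of the strictly increasing function $(1+2ts_2)/(1+2ts_1)$. The density of $P_{e_1}$ with respect to $P_{e_2}$ is proportional to

$$\exp\Big(\frac t{1+2ts_2}-\frac t{1+2ts_1}\Big),$$

which is strictly decreasing. So the two means differ, a contradiction. Thus $\delta>0$, and Theorem 3.2 applies.

For (iii), expand $[g+\epsilon\xi]$ by Taylor's formula on the symmetric event $\|\epsilon\xi\|\le1/2$, whose complement has exponentially small probability. The terms of odd order have mean zero. Uniformly in $g$, with constants depending on $\Sigma$,

$$m(g)=g-\epsilon^2\Sigma g+\tfrac{\epsilon^2}2\big(3\langle\Sigma g,g\rangle-\operatorname{tr}\Sigma\big)g+O(\epsilon^4).$$

Hence $[m(g)]=[(I-\epsilon^2\Sigma)g]+O(\epsilon^4)$. For small $\epsilon$ we may take $c=1/2$, and $\delta_s=O(\epsilon^4)$. Theorem 3.6(i) completes the proof. □

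When $\Sigma$ is not a multiple of $I$, the bias $\sup_g\|[m(g)]-g\|$ has order $\epsilon^2$. An analysis based only on its size, as in [9, 18], therefore reaches condition numbers of order $\epsilon^{-2}$ rather than $\epsilon^{-4}$.

Our last application is deterministic.

**Theorem 4.3.** *Let $n\ge3$, let $U$ be the unit ball of a norm on $\mathbb R^n$, and let $d(g)$ be a Borel choice of a maximizer of $\langle g,\cdot\rangle$ over $U$. If $U$ is an ellipsoid, the method $x_{k+1}=x_k-v_kd(g_k)$ is convergent on all continuous quasi-convex functions with a minimizer. Otherwise it has a trap.*

*Proof.* After scaling, $U$ lies in the Euclidean unit ball. Let $N$ be the dual norm. Then $d(g)$ is a subgradient of $N$ at $g$, and $\langle d(g),g\rangle=N(g)$, so (3.1) holds. If $U$ is an ellipsoid, then $\delta_s=0$ and Theorem 3.6 applies. By Theorem 3.2, it remains to show that $\delta=0$ forces $U$ to be an ellipsoid.

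If $\delta=0$, then $d(g)=N(g)Ag/\langle Ag,g\rangle$. Write $A=H+\Omega$, with $H$ symmetric positive definite and $\Omega$ skew-symmetric. Along a smooth curve $g(t)$ in $\mathbb S$, (2.2) gives, almost everywhere,

$$\Big(\log N(g)-\tfrac12\log\langle Hg,g\rangle\Big)'=\frac{\langle\Omega g,g'\rangle}{\langle Hg,g\rangle}.$$

On a great circle $g=a\cos t+b\sin t$, the numerator is the constant $\langle\Omega a,b\rangle$. Integrating over one period shows that it vanishes. Hence $\Omega=0$, and $N(g)^2$ is a constant multiple of $\langle Hg,g\rangle$. So $U$ is an ellipsoid. □

For $n\ge3$, Theorem 4.3 covers sign descent, greedy coordinate descent and $\ell_p$ steepest descent for every $p\ne2$. It also covers spectral norm descent, that is, Muon without momentum, on matrices with at least two rows and two columns.
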